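# Normality of Unmodified CART Forests at Every Test Point and Validity of Their Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for random-forest predictions rely on a normal approximation. Published proofs of it either assume a bound on a variance ratio or modify the trees so that the responses being averaged do not choose the cuts. We bound the variance ratio for ordinary deep CART regression trees, with no honesty, no balance constraint, and no randomized thresholds. The bound holds uniformly over all test points, including those on the boundary, for a class of distributions that contains Lipschitz regression with Gaussian noise. As a result, the subsampled forest is asymptotically normal about its mean at every test point, for subsample sizes up to $n^{1-o(1)}$. Its infinitesimal-jackknife interval has asymptotically exact coverage of that mean with $n^{1+o(1)}$ trees. We also construct an adaptive splitting rule with a chi-squared limit, so no argument that ignores the splitting criterion can give these results.

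## 1 Introduction

The random forest (RF) [4] averages many greedy CART trees [5], each grown on a resample of the data. Its prediction at a point $x$ is often reported with a standard error and a normal confidence interval (CI) [7, 18].

This practice has been justified for *honest* trees, in which the responses averaged in a leaf play no part in choosing the cuts [17]. Ordinary CART trees use the same responses for both purposes. Their cuts can also be extremely unbalanced [10]. Whether subsampled forests of such trees are asymptotically normal at a prescribed point has remained open since the first limit theorems for RFs [12, 13, 17]. We answer this question for deep regression trees in any fixed dimension.

### 1.1 First-order variance of a greedy tree

Let $T(x)$ be the prediction of one tree grown on $s$ independent and identically distributed (iid) points $Z_1,\dots,Z_s$. A forest built on subsamples of size $s$ out of $n$ is close to a sum of independent terms when
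$$
\frac sn\cdot\frac{\operatorname{Var}T(x)}{V_s(x)}\to0,
\qquad V_s(x)\equiv s\operatorname{Var}\big(\mathbb E[T(x)\mid Z_1]\big).
\tag{1}
$$
The difficulty is to bound $V_s(x)$ from below. A response affects the prediction directly, through a leaf average, and indirectly, through every cut above that leaf. These effects could cancel. Our first result rules this out.

**Theorem 1 (First-order variance, informal).** *Suppose the data have a smooth positive density with light tails. For a CART tree with bounded leaf size, $V_s(x)$ and $\operatorname{Var}T(x)$ are both $s^{o(1)}$, uniformly in $x\in[0,1]^d$.*

There is no exceptional set of test points. In particular, $x$ may be a corner of the cube or a point near which the early cuts concentrate. The user chooses $x$ and generally cannot tell whether it is such a point.

### 1.2 Random-forest confidence intervals

Our second result applies this bound to the forest and standard error computed from finitely many trees.

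**Theorem 2 (Coverage, informal).** *Under the same conditions, let $s\to\infty$ with $s\le n^\beta$ for some $\beta<1$, and use at least $n^{1+a}$ trees for some $a>0$. The infinitesimal-jackknife CI of level $1-\alpha$ covers the expected RF prediction with probability tending to $1-\alpha$, uniformly in $x$.*

In summary, we

- bound the variance ratio in (1) for unmodified CART trees at every test point;
- deduce asymptotic normality and consistent variance estimation for subsample sizes up to $n^{1-o(1)}$;
- control near-ties between cuts along a data-dependent path of arbitrary depth; and
- show that pointwise normality can fail if the CART criterion is replaced by another adaptive rule.

## 2 Trees, forests, and first-order variance

The data $Z_i=(X_i,Y_i)$ are iid in $[0,1]^d\times\mathbb R$. We make one distributional assumption.

**Assumption 1.** The pair $(X,Y)$ has a density $f$ such that, for some $K\ge1$,
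$$
e^{-K(1+|y|)^K}\le f(x,y)\le Ke^{-|y|/K},
\qquad
\left|\log\frac{f(x,y)}{f(x',y)}\right|\le K(1+|y|)^K\|x-x'\|.
$$

**Example 1.** Let $Y=m(X)+\varsigma(X)\epsilon$, where $\epsilon$ is independent of $X$ and is Gaussian, Laplace, or logistic. Assumption 1 holds if $m$, $\varsigma$, and the density of $X$ are Lipschitz and the last two are positive. Neither additivity of $m$ nor independence of the features is needed.

A node is an axis-parallel box, which we also identify with the set of sample points in it. We write $\#A$ for the number of points in $A$ and $\bar Y_A$ for their mean response.

**Definition 1 (CART tree).** Fix integers $k_0\ge1$ and $k\ge2k_0-1$. The root is $[0,1]^d$, and a node is a leaf if it has at most $k$ points. At every other node $A$, a nonempty ordered list of *eligible* coordinates is drawn. These lists are iid and independent of the data.

A *candidate cut* thresholds an eligible coordinate and divides the points into $P$ and $A\setminus P$, each of size at least $k_0$. Its score is
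$$
\frac{\left|\sum_{i\in P}(Y_i-\bar Y_A)\right|}{\phi_A(\#P)},
\qquad
\phi_A(r)=\sqrt{\frac{r(\#A-r)}{\#A}}.
\tag{2}
$$
The candidate with the highest score is selected, and ties go to the earlier coordinate in the list. The threshold is placed halfway between the two points adjacent to the cut. The prediction $T(x)$ is the mean response in the leaf containing $x$.

The square of (2) is the usual decrease in the residual sum of squares. The definition allows every value of `mtry` and any fixed minimum size for parents or children.

**Definition 2 (Forest and standard error).** Draw $B$ independent uniformly random subsets of $\{1,\dots,n\}$ of size $s$, and grow a tree $T_b$ on each. Let $p=s/n$, and let $\chi_{bi}$ indicate that subset $b$ contains $i$. The forest and its infinitesimal-jackknife (IJ) variance estimate [7, 18] are
$$
\mathsf{RF}_B(x)=\frac1B\sum_{b=1}^BT_b(x),
\qquad
\widehat{\mathrm{se}}(x)^2=\sum_{i=1}^n\widehat C_i^2,
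$$
where $\widehat C_i=B^{-1}\sum_b(\chi_{bi}-p)\big(T_b(x)-\mathsf{RF}_B(x)\big)$.

The finite-sample correction factor in [17] tends to one in our regime, so we omit it.

**Definition 3 (First-order variance).** Let $\mu_s(x)=\mathbb E[T(x)]=\mathbb E[\mathsf{RF}_B(x)]$, and put
$$
g(z)=\mathbb E[T(x)\mid Z_1=z]-\mu_s(x),
\qquad V_s(x)=s\,\mathbb E[g(Z_1)^2].
$$

## 3 First-order variance of CART trees

### 3.1 A uniform bound

**Theorem 3 (First-order variance).** *Suppose Assumption 1 holds, and let $\gamma=1/(K(2d+2)+2)$. There are $C$ and $s_0$, depending only on $(d,K,k)$, such that for all $s\ge s_0$ and all $x\in[0,1]^d$,*
$$
\exp\!\big(-C(\log s)^{1-\gamma}\big)
\le V_s(x)
\le\big(\mathbb E|T(x)|^3\big)^{2/3}
\le C(\log\log s)^2.
$$

All proofs are in the Appendix. The lower bound has three ingredients.

**A local range bound.** Every average of responses over a box containing $x$ is of order at most $\log\log s$. A much larger response therefore cannot be cancelled, provided it has a reasonable chance of sharing a leaf with $x$. Wang, Wu, and Nettleton [19] used the global range of the responses to control RFs regardless of the splitting rule. Our bound is a local counterpart, related to the potential nearest neighbors of Lin and Jeon [11].

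**Moving an observation.** Inserting a new point changes every score above it. We instead take a large response already in the sample and move its feature vector close to $x$. Only the cuts that it crosses change their scores. We show that either the path to $x$ is unchanged down to a small node, or a new cut separates a small node containing both $x$ and the moved point. In both cases the moved point ends in the leaf of $x$.

**Excluding near-ties.** Exchanging one coordinate between two points of a node changes only the scores of cuts between them. Many such exchanges add the same random amount to the relevant partial sums at all ancestors. A one-dimensional anticoncentration inequality then controls all depths at once. This is why no balance condition is needed.

### 3.2 The role of the splitting criterion

The last two ingredients use the form of (2). Some restriction on the rule is necessary, even under the simplest data distribution.

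**Proposition 1 (An adaptive forest with a non-normal limit).** *Let $X$ be uniform on $[0,1]^2$, let $Y$ be an independent standard normal variable, and let $s=\lfloor n^\beta\rfloor$ with $7/8<\beta<1$. There is a randomized rule for selecting axis-parallel cuts, with midpoint thresholds and one point per leaf, whose infinite forest satisfies*
$$
\frac ns(\log s)^2\big(\mathsf{RF}_\infty(0)-\mathbb E[\mathsf{RF}_\infty(0)]\big)
\ \xrightarrow{d}\ \chi_1^2-1.
$$

Thus a theorem for every test point cannot follow from the geometry and size of the leaves alone.

## 4 Random-forest confidence intervals

### 4.1 Comparison with related results

Mentch and Hooker [12] treated subsampled forests as U-statistics of growing order. Their theorem requires $s=o(\sqrt n)$ and a nondegeneracy condition. Peng, Coleman, and Mentch [13] replaced these requirements with (1). They bounded the variance ratio for nearest-neighbor rules and nonadaptive trees, and identified the adaptivity of CART as the obstacle to going further.

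Wager and Athey [17] bounded the ratio for honest, balanced trees and proved consistency of the IJ for infinite forests. With randomized split directions and large enough subsamples, their limit is centered at the regression function. Their approach was extended to estimating equations in [1]. More recently, RoyChowdhury and Lam [15] obtained bootstrap CIs for the expected prediction with $s=o(n^{1/4})$, under structural assumptions on the leaf containing $x$.

**Table 1: Pointwise inference for subsampled forests**

| Result | Requirement on the trees | Subsample size | Center |
|---|---|---|---|
| [12] | Assumed nondegeneracy | $o(\sqrt n)$ | Expected prediction |
| [17] | Honesty, balance, random directions | $n^\beta$, $\beta_{\min}<\beta<1$ | Regression function |
| [13] | Assumed variance ratio | Determined by (1) | Expected prediction |
| [15] | Assumed leaf conditions | $o(n^{1/4})$ | Expected prediction |
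| Theorem 4 | Unmodified deep CART | Up to $n^{1-o(1)}$ | Expected prediction |

For ordinary CART forests, Scornet, Biau, and Vert [16] proved consistency results in additive models. Chetverikov, Shaikh, and Wilhelm [6] showed that the variance of a deep forest with full bootstrap samples and one feature does not vanish. They face the same cancellation problem, and one version of their proof also uses unbounded noise. With one feature, the point nearest to $x$ always lies in its leaf. This fails for $d\ge2$, and most of our proof addresses that failure.

### 4.2 Asymptotic coverage guarantee

**Theorem 4 (Normality and coverage).** *Suppose Assumption 1 holds, $s\to\infty$, and*
$$
\frac{\log\min\{n/s,\ B/n\}}{(\log n)^{1-\gamma}}\to\infty.
\tag{3}
$$
*Then $\widehat{\mathrm{se}}(x)^2/(pV_s(x))\to1$ in probability, uniformly in $x$, and*
$$
\sup_{x\in[0,1]^d}\ \sup_{t\in\mathbb R}
\left|\mathbb P\left(\frac{\mathsf{RF}_B(x)-\mu_s(x)}{\widehat{\mathrm{se}}(x)}\le t\right)-\Phi(t)\right|\to0.
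$$
*In particular, $\mathsf{RF}_B(x)\pm\Phi^{-1}(1-\alpha/2)\,\widehat{\mathrm{se}}(x)$ covers $\mu_s(x)$ with probability tending to $1-\alpha$, uniformly in $x$.*

Given Theorem 3, the proof follows the established projection method [8, 9, 13, 17].

### 4.3 Limitations of the theory

As in [12, 13, 15], the target is the expected prediction. We do not claim that its difference from $\mathbb E[Y\mid X=x]$ is negligible.

The dimension and leaf size are fixed, and the constants are too large to give useful finite-sample bounds. Assumption 1 excludes bounded responses, including class labels. Finally, we treat sampling without replacement with $s/n\to0$, which does not include the full bootstrap.

## 5 Conclusion

Under Assumption 1, subsampled forests of deep CART trees are asymptotically normal at every test point, and the IJ consistently estimates their variance. Neither conclusion requires honesty or balanced cuts. The proof uses the fact that moving an observation affects only the cuts that it crosses. Pointwise results for class labels and for the full bootstrap need further ideas.

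## A Preliminaries

Fix $x$. Positive constants $c,C$ depend only on $(d,K,k)$, and $s$ is sufficiently large. "With high probability" means with probability tending to one, uniformly in $x$. Set
$$
L=(\log s)^2,\qquad D=(\log s)^\gamma,\qquad R=s^{1/D},\qquad y_0=D^{2d+2},
$$
$$
N_1=R^{d+13},\qquad N_2=N_1^{2d+2},\qquad N_*=N_2^{2d+2}.
$$
Thus $R=\exp((\log s)^{1-\gamma})$ exceeds every fixed power of $\log s$, while every fixed power of $R$ is less than $s$.

Only the path $A_0\supset A_1\supset\cdots$ of nodes containing $x$ affects $T(x)$. We may therefore draw one list of eligible coordinates for each depth in advance. We keep these lists whenever we alter the sample. Write $\theta_j$ for the winning score at $A_j$, and abbreviate $\bar Y_j=\bar Y_{A_j}$ and $\phi_j=\phi_{A_j}$.

We discard the null events on which two points share a coordinate value or two different bipartitions of a set of points have equal scores. We also discard the event that a midpoint equals a coordinate of $x$ or an endpoint of one of the finitely many windows defined in Appendix B.

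Let $\Omega$ be the event that $\max_i|Y_i|\le L$ and that every box in $\mathbb R^{d+1}$ of probability $q$ contains between $sq/2-L$ and $2sq+L$ sample points. The relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1] give, with probability at least $1-1/s$,
$$
|\hat q-q|\le C\sqrt{\max(q,\hat q)\log s/s}
$$
for all boxes, where $\hat q$ is the empirical frequency. Together with the tail bound in Assumption 1, this shows that $\Omega$ holds with high probability.

The density of $X$ is bounded above and below. For a node $A$ and a given coordinate, let $\rho(A)$ be $s$ times the volume of the cross-section of $A$ orthogonal to that coordinate. On $\Omega$,
$$
\text{a slab of $A$ of thickness $h$ contains between }c\rho(A)h-L\text{ and }C\rho(A)h+L\text{ points.}
\tag{4}
$$

**Lemma 1 (Local range).** *Let*
$$
\Lambda=\sup_{A\ni x}\frac{\sum_{i\in A}|Y_i|}{1+\#A},
$$
*where the supremum is over all boxes in the cube that contain $x$. Then $\mathbb E[\Lambda^3]\le C(\log\log s)^3$.*

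*Proof.* Consider the boxes with a corner at $x$ in which each side is $2^{-a}$ times the distance from $x$ to the corresponding face of the cube, for some integer $0\le a\le\lceil\log_2s\rceil$. There are at most $C(\log s)^d$ of them. For each such box $G$,
$$
\mathbb E\exp\big(|Y|\mathbb I\{X\in G\}/(2K)\big)\le1+C\operatorname{vol}(G).
$$
By Chernoff bounds, outside an event of probability $C(\log s)^de^{-t}$, all these boxes satisfy
$$
\sum_{i\in G}|Y_i|\le C(s\operatorname{vol}(G)+t),
\qquad
\#G\ge cs\operatorname{vol}(G)-t.
$$

A box containing $x$ is a union of at most $2^d$ boxes $A'$ with a corner at $x$. Let $G$ be the smallest member of the family containing $A'$. Either $\operatorname{vol}(G)\le1/s$, or halving all sides of $G$ gives a member contained in $A'$. In both cases $\sum_{i\in A'}|Y_i|\le C(\#A'+1+t)$. Hence $\Lambda\le C(1+t)$. Integrating the tail bound proves the lemma. ∎

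Since $|T(x)|\le2\Lambda$ and $V_s(x)\le\operatorname{Var}T(x)$, Lemma 1 gives the upper bounds in Theorem 3.

**Lemma 2 (A nearest point stays with $x$).** *Suppose a node contains $x$ and point $i$. If, in every coordinate, $X_i$ is strictly closer to $x$ than every other point of the node, then $i$ lies in the leaf of $x$.*

*Proof.* A midpoint cut sends $x$ to the same side as its nearest neighbor in the coordinate being cut. The hypothesis then holds in the child, and we repeat the argument. ∎

## B Near-ties between cuts

A *direction* is a pair $(\ell,\sigma)$, where $\ell$ is a coordinate and $\sigma\in\{-1,1\}$. In this direction, the *offset* of a vector $z$ is $\sigma(z_\ell-x_\ell)$. Let $P_j(h)$ be the set of points of $A_j$ with offset at most $h$, and put
$$
r_j(h)=\#P_j(h),\qquad
S_j(h)=\sum_{i\in P_j(h)}(Y_i-\bar Y_j),\qquad
G_j(h)=\theta_j\phi_j(r_j(h))-|S_j(h)|.
$$
The *margin* $G_j(h)$ is nonnegative whenever $P_j(h)$ defines a candidate cut.

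A node *spans* an interval $I$ if every value in $I$ is an offset attained in its closed box. It is *cut in $I$* if it is cut along coordinate $\ell$ at a threshold whose offset is in $I$.

For each power of two $H\in[1/s,1]$, we use two *windows*:

- the one-sided window $I=[H/2,4H]$, with core $[H,2H]$;
- the centered window $I=[-2H,2H]$, with core $[-H,H]$.

We consider only windows spanned by the cube. A *window point* is a sample point with offset in $I$.

### B.1 Collapsing a window

The *collapsed sample* is obtained by resetting the offset of every window point to $H$ in the one-sided case and to $0$ in the centered case. Grow the tree on this sample, never separating tied values and stopping if there is no candidate. Denote its path and winning scores by $\widetilde A_j$ and $\widetilde\theta_j$.

Let $\mathcal G$ be generated by the collapsed sample and the lists of eligible coordinates. Given $\mathcal G$, the original offsets of the window points are independent. Each has density on $I$ proportional to $f$, with the point's other coordinates and response held fixed.

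**Lemma 3.** *On $\Omega$, suppose $A_J$ spans $I$ and has at least $R$ window points. Then $\widetilde A_j$ and $A_j$ contain the same points for $j\le J$, and $\widetilde\theta_j=\theta_j$ for $j<J$. If $A_J$ is not cut in $I$, these statements extend to $j=J+1$ and $j=J$, respectively.*

*Proof.* We use induction along the path. No node before $A_J$ is cut in $I$. Collapsing removes the candidates in coordinate $\ell$ that separate two window points and preserves all other candidates and their scores. A winner that is not a cut in $I$ therefore remains the winner.

Its threshold can change only if one of its two adjacent points is a window point. For a centered window, $x$ follows the window points both before and after collapsing. For a one-sided window, (4) shows that the node has a point with offset in $(0,H/2)$. Both adjacent points thus have positive offsets before and after collapsing. In either case $x$ follows the same child. ∎

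### B.2 Anticoncentration of the smallest margin

Fix deterministic lower bounds on four counts of a node: its total number of points, and its numbers of points below, in, and above $I$. Require at least $R$ points in $I$. Let $J$ be the last index at which $A_J$ meets all four bounds.

**Lemma 4.** *The following conditions hold together with probability at most $CL/\sqrt R$:*

1. *$\Omega$ holds, $J$ exists, and $A_J$ spans $I$ but is not cut in $I$;*
2. *$G_j(h)\le5L$ for some $h$ in the core and some $j\le J$ at which $\ell$ is eligible.*

*Proof.* Define $\widetilde J$ from the collapsed path by the same rule. It is $\mathcal G$-measurable. The four counts decrease along a path, so condition 1 and Lemma 3 give $\widetilde J=J$.

Under condition 1, the window points of $\widetilde A_{\widetilde J}$ include at least $cR$ with response in $[0,1]$ and at least $cR$ with response in $[2,3]$. Condition on a value of $\mathcal G$ with this property. Form $\lfloor cR\rfloor$ disjoint pairs, each with one point of each kind.

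Call a pair *active* if one member lies below the core and the other above it. The density $f$ is bounded above and below for responses in $[0,3]$. The pairs are therefore independently active with probability at least $c$. Except with probability $e^{-cR}$, at least $cR$ pairs are active.

Now reveal everything except which member of each active pair has which of the pair's two offsets. These assignments are independent, and each alternative has probability at least $c$. Let $W$ be the sum of the responses assigned to the lower offsets. The Kolmogorov–Rogozin inequality [14] implies that a sum of $m$ independent two-valued variables, with values at least one apart and probabilities at least $c$, falls in any interval of length $t\ge1$ with probability at most $Ct/\sqrt m$.

All paired points belong to $\widetilde A_j$ for every $j\le\widetilde J$. Compute $r_j(h)$ and $S_j(h)$ on these nodes using the original offsets. For $h$ in the core, $r_j(h)$ is now fixed, and $S_j(h)$ equals $W$ plus a fixed number. The smallest margin over the core and the eligible depths, computed with $\widetilde\theta_j$, thus has the form
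$$
\min\{a-W,\ W-b\}
$$
for fixed $a,b$.

Under conditions 1 and 2, this minimum lies in $[0,5L]$, since by (4) all the cuts in question are candidates. This confines $W$ to two intervals of length $5L$ and proves the bound. ∎

### B.3 Cuts very close to the test point

**Lemma 5.** *With high probability, there is no coordinate $\ell$ and node $A_j$ such that $A_j$ has at least $R^{13}$ points on each side of $x_\ell$ and is cut along $\ell$ with at most $R^2$ of its points between the threshold and $x_\ell$.*

*Proof.* Suppose $\Omega$ holds and such a node exists. By (4), it spans a centered window in which it has between $R^6$ and $C_1R^6$ points, for a constant $C_1$. Moreover, $H\le CR^{-7}$. We bound the probability of this situation for each fixed window of that size.

Let $J$ be the first index at which $\widetilde A_J$ has at most $C_1R^6$ window points, and let $M$ be their number. Both are $\mathcal G$-measurable. By Lemma 3, we may restrict attention to $M\ge R^6$ and $\max_i|Y_i|\le L$.

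Follow the collapsed path from $J$. Stop at the first node where the best candidate, computed from the original offsets, is in coordinate $\ell$ and separates two window points. Let $\kappa$ be the rank, among the $M$ points, of the last point below that cut. Set $\kappa=\infty$ if there is no such node. Given $\mathcal G$, the value of $\kappa$ depends only on the relative order of the $M$ points. Let $M_-$ be the number of them with negative offset.

In the situation under consideration, this procedure stops at $A_j$. Both $A_J$ and $A_j$ span the window and have between $R^6$ and $C_1R^6$ points in it, so $\rho(A_J)\le C\rho(A_j)$. By (4),
$$
|M_--\kappa|\le CR^2.
\tag{5}
$$

By Assumption 1, the conditional law of the $M$ offsets is within total variation distance $CML^KH\le CL^K/R$ of the law of iid uniform variables on $I$. Under the uniform law, $M_-$ is $\mathrm{Binomial}(M,1/2)$ and is independent of the relative order. Hence (5) has conditional probability at most
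$$
CR^2/\sqrt M+CL^K/R\le CL^K/R.
$$
A union bound over the $O(\log s)$ windows and the coordinates completes the proof. ∎

### B.4 Moving one point across a cut

Call a node *large* if it has more than $N_*$ points. Let $j_*$ be the first index at which $A_{j_*}$ is not large. The intervals $(N/R^2,N^{2d+1}]$ for $N=N_1$ and $N=N_2$ are disjoint. We can therefore choose $N\in\{N_1,N_2\}$, depending on the sample, so that
$$
\#A_{j_*}\le N/R^2
\qquad\text{or}\qquad
\#A_{j_*}>N^{2d+1}.
\tag{6}
$$

**Lemma 6.** *With high probability, the following holds for every direction $(\ell,\sigma)$, every large $A_j$ at which $\ell$ is eligible, and every $h\ge0$. Suppose that*

- *(a) $r_j(h)>N$, and $A_j$ has more than $N$ points with positive offset and at least two with offset above $h$;*
- *(b) $A_j$ spans $[0,4h]$, and any large node $A_{j'}$ that is cut in $[0,4h]$ has $\#A_{j'+1}\le N/R^2$.*

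*Then, for every $i\in A_j\setminus P_j(h)$, the set $P_j(h)\cup\{i\}$ has score less than $\theta_j$.*

*Proof.* Work on $\Omega$ and the event in Lemma 5. Exclude the events in Lemma 4 for every direction, every window, both values of $N$, and the two choices of count bounds used below. Their total probability is at most $CL\log s/\sqrt R\to0$.

We first show that $G_j(h)>5L$. Choose a power of two $H_0$ with $C_0R\le\rho(A_j)H_0<2C_0R$. Here $C_0$ is large enough that, by (4), every slab of $A_j$ of thickness at least $H_0$ has at least $R$ points. Note that $1/s\le H_0\le1$.

*Case 1: $h<H_0$.* Use the centered window with $H=H_0$. Require at least $R$ points in the window and at least $R^{13}$ on each side of it. The node $A_j$ has at most $CR$ window points, so by (a) it meets these bounds. The last node $A_J$ meeting them spans the window and has at most $R^2$ window points. By Lemma 5, it is not cut in the window. Lemma 4 gives $G_j(h)>5L$.

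*Case 2: $h\ge H_0$.* Use the one-sided window with $H\le h<2H$. Require the node to be large, to have at least $R$ window points, and to have more than $N/R^2$ points below the window.

The node $A_j$ meets these bounds. For the last one, its slab below offset $H/2$ is at least a quarter as thick as its slab below $h$, so it has at least $cN$ points. By (b), the last node $A_J$ meeting the bounds spans $[0,4h]$. It is not cut in the window, since that would leave more than $N/R^2$ points with $x$. Lemma 4 again gives $G_j(h)>5L$.

Finally, write $r=r_j(h)$, $S=S_j(h)$, and $b=\#A_j-r\ge2$. We have $|S|\le2Lb$ and $\phi_j(r)\le(1+1/b)\phi_j(r+1)$. If $P_j(h)\cup\{i\}$ had score at least $\theta_j$, then
$$
\theta_j\phi_j(r)\le(1+1/b)(|S|+2L)\le|S|+5L,
$$
a contradiction. ∎

## C Proof of Theorem 3

It remains to prove the lower bound. We define a small deterministic family of plans for moving a point toward $x$. We then show that, with high probability, one plan succeeds for every point to which it applies.

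### C.1 The plans

The *shape* of a node containing $x$ is the list of the $2d$ distances from $x$ to its faces, each rounded down to the set
$$
\{0\}\cup\{R^{-a}:a=0,1,\dots,\lfloor D\rfloor\}.
$$
There are at most $CD^{2d}$ shapes. Since the distances decrease along the path, the shape changes at most $CD$ times.

Given a shape, let $w_\ell$ be the larger rounded distance in coordinate $\ell$. Put the origin at $x$ and orient each axis toward that larger distance, breaking ties in a fixed way. Define
$$
\lambda=s\prod_\ell w_\ell,
\qquad
\widehat A=\prod_\ell[-Rw_\ell,Rw_\ell].
$$
On $\Omega$, a node $A$ of this shape with more than $N$ points has every side longer than $cN/s$. Hence all $w_\ell$ are positive, and
$$
\prod_\ell[0,w_\ell]\subseteq A\subseteq\widehat A,
\qquad
c\lambda\le\#A\le CR^d\lambda.
\tag{7}
$$

A *plan* consists of a value of $N$, a shape, a response interval $\mathcal J$, and one of the two constructions below. The interval $\mathcal J$ belongs to a fixed partition of $\pm[y_0,y_0+1]$ into intervals of length $1/\lceil C_2D\rceil$, where $C_2$ is a sufficiently large constant.

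**Interior plan.** This requires $N^2\le\lambda\le CN_*$. Put $\eta=N_*^{-2}$. The source, target, and forbidden sets are
$$
\mathcal S=\prod_\ell[w_\ell/8,w_\ell/4],
\qquad
\mathcal T=\prod_\ell(0,\eta w_\ell],
\qquad
\mathcal F=\bigcup_\ell\{z\in\widehat A:|z_\ell|\le\eta w_\ell\}.
$$
A move takes a feature vector in $\mathcal S$ to any position in $\mathcal T$.

**End-cut plan for coordinate $\ell$.** This requires $\lambda\ge8N^{2d}$. Put $\eta=N^{-2}$ and $\omega=w_\ell/\lambda$. In both $\mathcal S$ and $\mathcal T$, each coordinate $m\ne\ell$ ranges over $(0,\eta w_m]$. Coordinate $\ell$ ranges over $[N^{2d}\omega,2N^{2d}\omega]$ in $\mathcal S$ and over $(0,\eta\omega]$ in $\mathcal T$. The forbidden set is
$$
\mathcal F=\{z\in\widehat A:|z_\ell|\le\eta\omega\}
\ \cup\ \bigcup_{m\ne\ell}\{z\in\widehat A:|z_\ell|\le RN\omega,\ |z_m|\le\eta w_m\}.
$$
A move takes a feature vector from $\mathcal S$ to $\mathcal T$ by changing only coordinate $\ell$.

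There are at most $CD^{2d+1}$ plans. Direct calculation shows that each satisfies
$$
s\operatorname{vol}(\mathcal S)\ge cN^2,
\qquad
s\operatorname{vol}(\mathcal T)\ge N_*^{-2d},
\qquad
s\operatorname{vol}(\mathcal F)\le C/R.
\tag{8}
$$
A sample point in $\mathcal S\times\mathcal J$ is *movable* if it lies in the leaf of $x$ after any move allowed by the plan. Its response and all other points are held fixed.

Let $\mathcal E$ be the event that $\Omega$ and the conclusion of Lemma 6 hold, that $\Lambda\le y_0/10$, and that no forbidden set of any plan contains a sample point. By Lemma 1 and (8), $\mathcal E$ holds with high probability.

**Lemma 7.** *On $\mathcal E$, there is a plan for which every sample point in $\mathcal S\times\mathcal J$ is movable.*

The next two subsections prove this lemma.

### C.2 Choosing a plan

Take $N$ as in (6). For a direction $(\ell,\sigma)$ and a real number $y$, let $\tau_{\ell\sigma}(y)$ be the first $j<j_*$ at which $\ell$ is eligible and some $h\ge0$ satisfies
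$$
k_0-1\le r_j(h)\le N,
\qquad
|S_j(h)+y-\bar Y_j|>\theta_j\phi_j(r_j(h)+1).
\tag{9}
$$
Set $\tau_{\ell\sigma}(y)=\infty$ if there is no such $j$. Condition (9) says that an end cut would beat the winner if a point with response $y$ were moved into its small side.

Suppose first that $\#A_{j_*}\le N/R^2$. At $j=j_*-1$, the child containing $x$ is $P_j(h)$ for some direction and some $h>0$. Write $r=r_j(h)$ and $S=S_j(h)$. The mean responses in this child and its parent are at most $2\Lambda\le y_0/5$ in absolute value. Thus $|S|/r\le2y_0/5$, and
$$
\theta_j\phi_j(r+1)\le|S|\sqrt{1+1/r}\le|S|+y_0/5.
$$
If $y$ has the sign of $S$ and $|y|\ge y_0$, then $|S+y-\bar Y_j|\ge|S|+4y_0/5$, so (9) holds. In this case let $\mathcal O=\operatorname{sign}(S)[y_0,y_0+1]$. In the other case of (6), let $\mathcal O=[y_0,y_0+1]$.

Cover $\mathcal O$ by the following classes:

- the values $y$ for which all $\tau_{\ell\sigma}(y)$ are infinite;
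- for each direction and each shape occurring along the path, the values $y$ for which $\tau_{\ell\sigma}(y)$ is finite and $A_{\tau_{\ell\sigma}(y)}$ has that shape.

For each $j$, the set $\{y:\tau_{\ell\sigma}(y)>j\}$ is an intersection of intervals and hence an interval. Each shape occupies a consecutive range of depths. Every class is therefore a union of at most two intervals. There are at most $CD$ classes, so one of them contains an interval $\mathcal J$ of our fixed partition.

If this is the first class, then $\#A_{j_*}>N^{2d+1}$ by the choice of $\mathcal O$. Choose the interior plan with the shape of $A_{j_*}$. Its requirement on $\lambda$ follows from (7).

Otherwise, choose the end-cut plan with the coordinate and shape of the class. The corresponding nodes are large, so (7) gives the requirement on $\lambda$. They have at most $N$ points with negative offset. By (4), their face in direction $\sigma$ is more than $R$ times as far from $x$ as the opposite face. Thus $\sigma$ agrees with the orientation of the plan.

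### C.3 Verifying the plan

Take $Z_i\in\mathcal S\times\mathcal J$, and move its feature vector from $v$ to $u\in\mathcal T$. Let $e=j_*$ for an interior plan and $e=\tau_{\ell\sigma}(Y_i)$ for an end-cut plan. Both $u$ and $v$ lie in $A_e$, and $\#A_e>N+1$.

**Step 1: the new candidates.** As long as the nodes contain the same points as before, a bipartition keeps its score. The only new candidates at $A_j$ are
$$
P_j(h)\cup\{i\},\qquad u_\ell\le h<v_\ell,
\tag{10}
$$
for eligible coordinates $\ell$ that were moved. We claim that those with $r_j(h)>N$ score less than $\theta_j$ at every large $A_j$ with $j\le e$.

Condition (a) of Lemma 6 follows from (4), (7), and the position of the source. For an interior plan, $A_{j_*}$ spans $[0,w_\ell]$ and $4h<w_\ell$, so (b) holds.

For an end-cut plan, $4h<8N^{2d}\omega\le w_\ell$. No node before $A_e$ is therefore cut in $[0,4h]$. If a large node from $A_e$ onward is cut there, its child containing $x$ has at most
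$$
N+CR^{d-1}N^{2d}\le N^{2d+1}
$$
points. This child is $A_{j_*}$, and by (6) it has at most $N/R^2$ points. Thus (b) holds, and Lemma 6 proves the claim.

**Step 2: the path to $A_e$ is unchanged.** Let $j<e$. A candidate (10) with $r_j(h)\le N$ has score at most $\theta_j$, because (9) fails for $y=Y_i$. It differs from the winning bipartition, whose part containing $i$ has more than $N+1$ points. Its score is therefore strictly smaller. With Step 1, this shows that every new candidate loses.

The old winner remains a candidate, since $u$ and $v$ lie on the same side of its threshold. By (4), $A_e$ has other points on both sides of $v$ in each moved coordinate. Removing $v$ thus changes no earlier threshold in such a coordinate. Inserting $u$ on the side containing $x$ can only push a threshold away from $x$. By induction, $x$ follows the same sets of points down to $A_e$.

**Step 3: the moved point stays with $x$.** For an interior plan, $\mathcal F$ contains no original sample point. Hence $u$ is the point of $A_e$ nearest to $x$ in every coordinate, and Lemma 2 applies.

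For an end-cut plan, $u$ is the point of $A_e$ nearest to $x$ in coordinate $\ell$. There are more than $N$ points with offset between $0$ and $v_\ell$. The bipartition in (9) is therefore one of the candidates (10), and it beats all old candidates. By Step 1, the new winner is $P_e(h)\cup\{i\}$ for some $h$ with $r_e(h)\le N$. The test point follows its nearest neighbor $i$ into this child.

Since $\rho(A_e)\ge1/\omega$, (4) shows that every point of $P_e(h)$ has offset at most $CN\omega\le RN\omega$ in absolute value. None lies in $\mathcal F$. Thus $u$ is also the nearest point of this child in every other coordinate. Lemma 2 completes the proof of Lemma 7. ∎

### C.4 From a movable point to the variance bound

By the choice of $\gamma$, we have $y_0^K=(\log s)^{1-2\gamma}=o(\log R)$. Assumption 1 gives
$$
1/R\le f(z,y)\le K\qquad\text{for }|y|\le y_0+1.
\tag{11}
$$
By (8), the expected number of points in $\mathcal S\times\mathcal J$ is much greater than $L$ for every plan. On $\Omega$, the actual number is at least a quarter of its expectation.

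By Lemma 7, there is a fixed plan for which, with probability at least $cD^{-(2d+1)}$, $\Omega$ holds and all points in $\mathcal S\times\mathcal J$ are movable. Taking the expected number of movable points and using exchangeability gives
$$
\mathbb P(\text{point 1 is movable}\mid Z_1\in\mathcal S\times\mathcal J)
\ge\varepsilon\equiv cD^{-(2d+1)}.
\tag{12}
$$

Let $\pi(z)$ be the probability that point 1 lies in the leaf of $x$, given $Z_1=z$. Draw $Z_1$ conditionally on $\mathcal S\times\mathcal J$, and replace the coordinates moved by the plan with independent uniform values from the target. Call the result $Z'$. It is independent of the other points and of the coordinate lists, so (12) gives $\mathbb E[\pi(Z')]\ge\varepsilon$. In particular, $\mathbb P(\pi(Z')\ge\varepsilon/2)\ge\varepsilon/2$.

By (11), the density of $Z'$ is at most $KR/(\operatorname{vol}(\mathcal T)|\mathcal J|)$. Using (11) again, the set
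$$
\mathcal Z=\{z\in\mathcal T\times\mathcal J:\pi(z)\ge\varepsilon/2\}
$$
has probability at least $\varepsilon\operatorname{vol}(\mathcal T)|\mathcal J|/(2KR^2)$ under the data distribution.

When point 1 lies in the leaf, its weight is at least $1/k$. In all cases, the contribution of the other points to $T(x)$ is at most $2\Lambda'$ in absolute value, where $\Lambda'$ is the variable of Lemma 1 computed from $Z_2,\dots,Z_s$. Hence, for $z\in\mathcal Z$,
$$
|g(z)|\ge\frac{y_0\varepsilon}{2k}-2\mathbb E[\Lambda']-|\mu_s(x)|
\ge cD-C\log\log s\ge1.
$$
Combining this with (8),
$$
V_s(x)\ge s\,\mathbb P(Z_1\in\mathcal Z)
\ge cD^{-(2d+2)}R^{-2}N_*^{-2d}\ge R^{-C}.
$$
Since $\log R=(\log s)^{1-\gamma}$, this proves Theorem 3. ∎

## D Proof of Theorem 4

It suffices to prove convergence along an arbitrary sequence of test points $x_n$. Suppress $x_n$ and write $V=V_s(x_n)$. Theorem 3 and (3) imply
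$$
\frac{p\,\mathbb E[T^2]}V\to0,
\qquad
\frac{\sqrt p\,\mathbb E|T|^3}{V^{3/2}}\to0,
\qquad
\frac{n\,\mathbb E[T^2]}{BV}\to0.
\tag{13}
$$
We may assume $p\le1/2$.

### D.1 Normality of the infinite forest

Let $\bar T$ be the tree prediction averaged over the coordinate lists. The infinite forest $U$ is the U-statistic with kernel $\bar T$.

In the Hoeffding decomposition of $\bar T$ [8, 9], let $v_j$ be the total variance of the terms of order $j$. Then $v_1=V$ and $\sum_jv_j\le\mathbb E[T^2]$. The terms of different orders in $U$ are orthogonal, and the term of order $j$ has variance
$$
a_j=v_j\binom sj\Big/\binom nj\le p^jv_j.
$$
Therefore
$$
U-\mu_s=p\sum_{i=1}^ng(Z_i)+Q,
\qquad
\mathbb E[Q^2]\le p^2\mathbb E[T^2]=o(pV).
\tag{14}
$$

Consider the linear map $F\mapsto(\mathbb E[F\mid Z_i]-\mathbb E[F])_{i\le s}$, with counting measure on the index $i$. Its norm is at most 1 on $L^2$ and at most 2 on $L^\infty$. Riesz–Thorin interpolation gives $s\,\mathbb E|g|^3\le2\,\mathbb E|T|^3$. Consequently,
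$$
\frac{\mathbb E|g|^3}{\sqrt n\,(\mathbb E[g^2])^{3/2}}
\le\frac{2\sqrt p\,\mathbb E|T|^3}{V^{3/2}}\to0.
\tag{15}
$$
Lyapunov's theorem and (14) show that $(U-\mu_s)/\sqrt{pV}$ converges to a standard normal variable.

### D.2 Consistency of the IJ for the infinite forest

Let $U^{-i}$ be the U-statistic computed without point $i$, and let $Q^{-i}$ be its remainder as in (14). The conditional covariance of $\chi_{1i}$ and $T_1$ given the data is
$$
C_i=(1-p)(U-U^{-i}).
$$
Writing $\bar g=n^{-1}\sum_ig(Z_i)$, we have
$$
U-U^{-i}=\frac s{n-1}\big(g(Z_i)-\bar g\big)+(Q-Q^{-i}).
$$

The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_i\xi_i|^{3/2}\le2\sum_i\mathbb E|\xi_i|^{3/2}$ for independent centered variables. Applied to $\xi_i=g(Z_i)^2/\mathbb E[g^2]-1$, together with (15), it shows that $n^{-1}\sum_ig(Z_i)^2/\mathbb E[g^2]\to1$ in probability. Also, $\mathbb E[\bar g^2]=\mathbb E[g^2]/n$. Hence
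$$
\frac{s^2}{(n-1)^2}\sum_i\big(g(Z_i)-\bar g\big)^2=pV(1+o_{\mathbb P}(1)).
$$

Since $Q$ is the average of the $Q^{-i}$,
$$
\sum_i\mathbb E[(Q-Q^{-i})^2]
=n\big(\mathbb E[(Q^{-1})^2]-\mathbb E[Q^2]\big)
=\sum_{j=2}^s\frac{nj}{n-j}a_j
\le4p^2\mathbb E[T^2]=o(pV).
$$
The triangle inequality in $\mathbb R^n$ now gives $\sum_iC_i^2=pV(1+o_{\mathbb P}(1))$.

### D.3 Finitely many trees

Given the data, the trees are iid. By (13),
$$
\mathbb E[(\mathsf{RF}_B-U)^2]\le\mathbb E[T^2]/B=o(pV).
$$

Let $\zeta_b=(\chi_{bi}-p)_{i\le n}$. This vector has mean zero and $\|\zeta_b\|^2\le s$, and
$$
(\widehat C_i)_{i\le n}=\frac1B\sum_b\zeta_bT_b-\mathsf{RF}_B\cdot\frac1B\sum_b\zeta_b.
$$
The first average has conditional mean $(C_i)_{i\le n}$. Bounding its variance and applying Cauchy–Schwarz to the second term gives
$$
\mathbb E\big\|(\widehat C_i-C_i)_{i\le n}\big\|
\le2\sqrt{s\,\mathbb E[T^2]/B}=o(\sqrt{pV}).
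$$
Thus $\widehat{\mathrm{se}}^2/(pV)\to1$ in probability. Slutsky's theorem completes the proof. ∎

## E Proof of Proposition 1

Call a sample point *minimal* if no other point is smaller in both coordinates. A tree can place the origin in a leaf with any chosen minimal point. It first cuts just after that point in the first coordinate, and then just after it in the second, omitting a cut if no point lies beyond. The other nodes can be split arbitrarily into single points.

Let $a_i=\operatorname{sign}(X_{i1}-1/2)$, and define the symmetric kernel
$$
q=\frac1{s(\log s)^2}\sum_{i\ne j\le s}a_ia_j.
$$
Let $E$ be the event that $|q|\le1$, some minimal point has response at least 1, and some minimal point has response at most $-1$. On $E$, randomize between the minimal points with the largest and smallest responses so that the averaged prediction $\bar T$ at the origin equals $q$. Off $E$, use any symmetric rule.

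The minimal points are the lower records of a uniformly random permutation. Their number is a sum of independent $\mathrm{Bernoulli}(1/j)$ variables, $j\le s$, and is independent of the responses. With $c_0=1-\Phi(1)>0.15$, Hoeffding's inequality gives
$$
\mathbb P(E^c)\le2\prod_{j\le s}(1-c_0/j)+2e^{-(\log s)^2/2}\le Cs^{-0.15}.
$$
We also have $|\bar T|\le\max_i|Y_i|$ and $|q|\le s$. The events $\max_i|Y_i|>\log s$ and $|q|>1$ contribute less than any power of $1/s$ to $\mathbb E[(\bar T-q)^2]$. Hence, for large $s$,
$$
\mathbb E[(\bar T-q)^2]\le C(\log s)^2s^{-0.15}\le s^{-1/7}.
$$

By the variance formula in Appendix D.1, the U-statistic with kernel $\bar T-q$ has variance at most $ps^{-1/7}$. This is $o(p^2/(\log s)^4)$ because $\beta>7/8$. The U-statistic with kernel $q$ has mean zero. After multiplication by $(\log s)^2/p$, it equals
$$
\frac{s-1}s\cdot\frac{\big(\sum_{i\le n}a_i\big)^2-n}{n-1},
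$$
which converges in distribution to $\chi_1^2-1$. ∎
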